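# Level Set Teleportation: A Short Proof of the Combined Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishkin, Bietti, and Gower proved that gradient descent (GD) with level set teleportation has a combined sub-linear/linear rate on convex functions with a stable Hessian. Their proof converts teleported steps into Newton steps and then merges each block of them with an ordinary gradient step. We give a shorter, self-contained proof which needs neither the conversion nor the merging. A single inequality, obtained by expanding a square, covers both kinds of step. It shows that an ordinary step adds a constant to the reciprocal of the optimality gap, while a teleported step multiplies it by a constant. Both forms of the combined rate follow, for every schedule and with slightly sharper bounds.

## 1 INTRODUCTION

Let $f:\mathbb R^d\to\mathbb R$ be convex with an $L$-Lipschitz gradient ($L$-smooth). Write $D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ for the error of its linearization at $x$. Convexity and the descent lemma (Nesterov, 2004, Lemma 1.2.3) give

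$$0\le D(y,x)\le \frac L2\|y-x\|^2\qquad\text{for all }x,y. \tag{1}$$

The upper bound guarantees more progress from a GD step when the gradient is larger. Teleportation exploits this by first moving the iterate $w_k$ to a steepest point of its sub-level set,

$$w_k^+\in\arg\max\big\{\|\nabla f(w)\| : f(w)\le f(w_k)\big\}. \tag{2}$$

Mishkin, Bietti, and Gower (2025), hereafter MBG, analyzed GD with teleportation on an arbitrary schedule. Their main result, stated in two forms as Theorems 2.10 and 2.11, combines the $O(1/K)$ rate of GD with a linear rate under Hessian stability. We know of no other proof of it. Their argument analyzes ordinary steps in the Euclidean norm and teleported steps in the inverse-Hessian norm, and then joins the two analyses through an estimate spanning several iterations.

In this paper, we show that one analysis suffices. In both kinds of step, $D$ lies between two multiples of a quadratic form which has the gradient as an eigenvector. For ordinary steps the form is Euclidean, so every non-zero vector is an eigenvector. For teleported steps the form is the Hessian, and (2) supplies the eigenvector property. Our contributions are the following.

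- We prove one progress inequality from which the sub-linear and linear estimates follow by substitution. No matrix is inverted.
- We deduce both forms of the combined rate without relating a block of teleported steps to its neighbors. The bounds also give credit for teleporting at the first iteration, which the original argument does not.
- We obtain the fixed step-size rates from the same calculation.

### 1.1 Additional Related Work

**Teleportation:** Zhao et al. (2022) observed that the gradient is an eigenvector of the Hessian after teleporting. Zhao et al. (2024) used this to prove a mixed linear/quadratic bound for strongly convex functions. We use the same fact and include its short proof. The one-step rates below, and the use of the line-search to bound the step-size by an unknown eigenvalue, are already in MBG. What is new here is their joint derivation and the way they are combined.

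**Hessian Stability:** Karimireddy et al. (2018), building on Bach (2010), showed that Newton's method converges linearly when the Hessian is stable. The two-constant form of the assumption appears in Gower et al. (2019), who prove linear and sub-linear rates for subspace Newton methods.

**Proof Techniques:** Tracking the reciprocal gap is the classical way to analyze GD (Nesterov, 2004, Section 2.1.5). The parameter $t$ in Lemma 2.1 amounts to evaluating a quadratic model on the segment toward a minimizer, as in Nesterov (2013) and the trust-region analysis of Karimireddy et al. (2018). Quadratic upper bounds between consecutive iterates are studied by Mishkin et al. (2024).

## 2 LEVEL SET TELEPORTATION

We adopt the setting of MBG. Throughout, $f$ is convex, $L$-smooth, and coercive, with minimizer $w^*$. Coercivity ensures that (2) has a solution and that

$$R=\sup\{\|w-w^*\|:w\in\mathcal S_0\},\qquad \mathcal S_0=\{w:f(w)\le f(w_0)\},$$

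is finite. A *schedule* is any set $\mathcal T\subseteq\{0,\dots,K-1\}$. It splits into maximal blocks of consecutive iterations. We write $\mathcal B$ for the set of their first indices and $b_k$ for the length of the block starting at $k$.

> **Algorithm 1** (GD with teleportation and Armijo line-search). For $k=0,\dots,K-1$:
>
> 1. If $k\in\mathcal T$, choose $w_k^+$ by (2). Otherwise set $w_k^+=w_k$.
> 2. Let $g_k=\nabla f(w_k^+)$, and let $\eta_k$ be the largest $\eta$ such that $f(w_k^+-\eta g_k)\le f(w_k^+)-\frac\eta2\|g_k\|^2$.
> 3. Set $w_{k+1}=w_k^+-\eta_kg_k$.

If $g_k=0$, then $w_k^+$ is optimal and we set $w_{k+1}=w_k^+$. Otherwise $\eta_k$ exists and is positive, because the set of acceptable step-sizes is closed, is bounded above, and contains $1/L$.

Define the gaps $\delta_k=f(w_k)-f(w^*)$ and $\delta_k^+=f(w_k^+)-f(w^*)$. By construction,

$$\delta_{k+1}\le\delta_k^+\le\delta_k, \tag{3}$$

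so all iterates lie in $\mathcal S_0$. There is nothing to bound if $\delta_K=0$, so **we assume $\delta_K>0$ from now on**. Then all the gaps are positive and every $g_k$ is non-zero.

The next lemma is our only progress estimate. For a symmetric positive semi-definite matrix $A$, we write $\|v\|_A^2=\langle v,Av\rangle$.

**Lemma 2.1.** *Suppose $g_k$ is an eigenvector of a symmetric matrix $A\succeq0$ and, for some $\sigma\ge0$,*

$$D(w_{k+1},w_k^+)\le\frac12\|w_{k+1}-w_k^+\|_A^2,\qquad D(w^*,w_k^+)\ge\frac\sigma2\|w^*-w_k^+\|_A^2. \tag{4}$$

*Then, for every $t\ge0$,*

$$\delta_{k+1}\le(1-t)\,\delta_k^++\frac{t(t-\sigma)}2\,\|w_k^+-w^*\|_A^2. \tag{5}$$

All proofs are in Appendix A.

### 2.1 Convergence for Convex Functions

By (1), the choice $A=LI$, $\sigma=0$ is available whether or not we teleport. It gives additive progress in the reciprocal gap.

**Corollary 2.2.** *Let $c=1/(2R^2L)$. Every iteration satisfies*

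$$\frac1{\delta_{k+1}}\ge\frac1{\delta_k}+c. \tag{6}$$

### 2.2 Convergence under Hessian Stability

Hessian stability provides a second pair of bounds on $D$.

**Definition 2.3.** Let $0<\tilde\mu\le\tilde L$. The function $f$ is *$(\tilde L,\tilde\mu)$ Hessian stable* on $\mathcal S_0$ if it is twice differentiable there and, for all $x,y\in\mathcal S_0$,

$$\frac{\tilde\mu}2\|y-x\|^2_{\nabla^2f(x)}\le D(y,x)\le\frac{\tilde L}2\|y-x\|^2_{\nabla^2f(x)}. \tag{7}$$

MBG also require $\nabla^2f(x)(y-x)\ne0$ for distinct $x,y$. We do not use this condition.

After teleporting, Lemma 2.1 applies with $A=\tilde L\nabla^2f(w_k^+)$ and $\sigma=\tilde\mu/\tilde L$. Taking $t=\sigma$ removes the last term of (5).

**Corollary 2.4.** *Suppose $f$ is $(\tilde L,\tilde\mu)$ Hessian stable on $\mathcal S_0$. If $k\in\mathcal T$, then $g_k$ is an eigenvector of $\nabla^2f(w_k^+)$ and*

$$\delta_{k+1}\le(1-\tilde\mu/\tilde L)\,\delta_k. \tag{8}$$

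Set $q=\tilde L/(\tilde L-\tilde\mu)$. (If $\tilde\mu=\tilde L$, then (8) and $\delta_K>0$ force $\mathcal T=\emptyset$, and $q$ enters the theorem only as $q^0=1$.) Every step adds at least $c$ to $1/\delta_k$, and a teleported step multiplies $1/\delta_k$ by at least $q$. The main theorem records the result of doing this $K$ times.

**Theorem 2.5.** *Suppose $f$ is convex, $L$-smooth, coercive, and $(\tilde L,\tilde\mu)$ Hessian stable on $\mathcal S_0$. For any schedule $\mathcal T$, let $M=K-|\mathcal T|$ and $n_k=|\{i\in\mathcal T:i>k\}|$. Then Algorithm 1 either reaches $\delta_K=0$ or satisfies both*

$$\frac1{\delta_K}\ge\frac1{\delta_0}+\frac M{2R^2L}+\sum_{k\in\mathcal B}\frac{q^{b_k}-1}{\delta_k} \tag{9}$$

*and*

$$\frac1{\delta_K}\ge\frac{q^{|\mathcal T|}}{\delta_0}+\frac1{2R^2L}\sum_{0\le k<K,\ k\notin\mathcal T}q^{n_k}. \tag{10}$$

Dropping the first term of each bound and using $\delta_k\le\delta_{k-1}$ gives

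$$\delta_K\le\frac{2R^2L}{M+2R^2L\sum_{k\in\mathcal B}(q^{b_k}-1)/\delta_{k-1}}
\qquad\text{and}\qquad
\delta_K\le\frac{2R^2L}{\sum_{k\notin\mathcal T}q^{n_k}}. \tag{11}$$

These are Theorems 2.10 and 2.11 of MBG. Theorem A.1 treats fixed step-sizes.

The two one-step estimates also show when teleportation helps. The increment $(q-1)/\delta_k$ exceeds $c$ exactly when $\delta_k<2R^2L\tilde\mu/(\tilde L-\tilde\mu)$, which is the threshold found by MBG.

**Remark 2.6.** Theorem 2.5 covers both endpoint conventions used by MBG.

- If $0\in\mathcal T$, then $\delta_{-1}$ in (11) is undefined, and MBG count iteration $0$ as an ordinary step. Since (6) holds at every iteration, our bounds remain valid with $\mathcal T\setminus\{0\}$ in place of $\mathcal T$.
- Their proof of the second bound lets the sum include $k=K$, which contributes $q^0=1$. The first term of (10) pays for this, since (1) gives $\delta_0\le LR^2/2$ and hence $1/\delta_0\ge4c$.

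## 3 COMPARING THE TWO PROOFS

Both proofs use the eigenvector property, the maximality of the Armijo step, and reciprocal gaps. The table shows what happens to the other parts of the original argument. Numbers in the left column refer to MBG.

| Original argument | Present argument |
|---|---|
| Stability implies strict convexity, which places $w_k^+$ on the level set (Lemma A.2). | Removed. Feasibility of $w_k^+$ is enough. |
| The multiplier is shown to be non-zero, and the step is rewritten as a Newton step. | Removed. The line-search forces the eigenvalue to be positive. |
| The step-size is bounded twice, in two different norms (Lemma 2.9 and Theorem 2.10). | One scalar comparison in Lemma 2.1. |
| The gap is bounded twice, by an imported inverse-Hessian inequality (Lemma A.3) and by Cauchy–Schwarz. | One expanded square in Lemma 2.1. |
| The gradient preceding a block is bounded in terms of the gap after it, giving a second, multi-step recursion. | Removed. |
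| Cases are distinguished by what follows each block, with an exception at $k=0$. | Removed. |
| A sequence of telescoping weights is constructed and evaluated (Theorem 2.11). | Induction on $K$. |

The multi-step recursion and its case analysis arise because MBG pass all progress through the gradient norm at an ordinary step, so each block must be attached to such a step. Inequality (8) is already linear in $1/\delta_k$, which makes the attachment unnecessary. This is also why (9) contains $\delta_k$ in place of the larger $\delta_{k-1}$.

## 4 CONCLUSION

The combined rate for GD with teleportation follows from one inequality applied to two quadratic forms. Teleportation enters only by making the gradient an eigenvector of the Hessian without increasing $f$. Like the original theorem, our result assumes an exact teleportation oracle and does not account for the cost of solving (2).

## A LEVEL SET TELEPORTATION: PROOFS

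At iteration $k$, we abbreviate $x=w_k^+$, $g=g_k$, $\eta=\eta_k$, and $v=x-w^*$.

**Proof of Lemma 2.1.** Let $Ag=ag$. By continuity, the largest acceptable step-size satisfies the Armijo condition with equality. Hence $D(w_{k+1},x)=\frac\eta2\|g\|^2$. The first inequality in (4) bounds this by $\frac{a\eta^2}2\|g\|^2$, so $a\eta\ge1$. In particular $a>0$, and

$$\delta_k^+-\delta_{k+1}=\frac\eta2\|g\|^2\;\ge\;\frac{\|g\|^2}{2a}\;\ge\;t\langle g,v\rangle-\frac{t^2}2\|v\|_A^2\;\ge\;t\delta_k^+-\frac{t(t-\sigma)}2\|v\|_A^2. \tag{12}$$

The middle inequality is the expansion of $\frac12\|tv-g/a\|_A^2\ge0$. The last uses the identity $\langle g,v\rangle=\delta_k^++D(w^*,x)$ and the second inequality in (4). ∎

### A.1 Convergence for Convex Functions: Proofs

**Proof of Corollary 2.2.** By (1), Lemma 2.1 applies with $A=LI$ and $\sigma=0$. Take $t=2c\delta_k^+$ and use $\|v\|_A^2\le LR^2=1/(2c)$ to obtain

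$$\delta_{k+1}\le\delta_k^+(1-c\delta_k^+)\le\frac{\delta_k^+}{1+c\delta_k^+}.$$

Taking reciprocals and using $\delta_k^+\le\delta_k$ gives (6). ∎

### A.2 Convergence under Hessian Stability: Proofs

**Proof of Corollary 2.4.** Let $H=\nabla^2f(x)$, which is positive semi-definite by convexity. The gradient of $\frac12\|\nabla f\|^2$ at $x$ is $Hg$. If $\langle g,p\rangle<0$, then $x+sp$ is feasible in (2) for small $s>0$, so maximality of $x$ gives $\langle Hg,p\rangle\le0$. For $z\perp g$, take $p=\pm z-\varepsilon g$ and let $\varepsilon\downarrow0$ to get $\langle Hg,z\rangle=0$. Thus $Hg$ is a multiple of $g$.

The points $x$, $w_{k+1}$, and $w^*$ lie in $\mathcal S_0$, so (7) gives (4) with $A=\tilde LH$ and $\sigma=\tilde\mu/\tilde L$. Lemma 2.1 with $t=\sigma$ yields $\delta_{k+1}\le(1-\sigma)\delta_k^+\le(1-\sigma)\delta_k$. ∎

**Proof of Theorem 2.5.** By (6), each of the $M$ ordinary steps increases the reciprocal gap by at least $c$. By (8), the block starting at $k$ increases it by

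$$\frac1{\delta_{k+b_k}}-\frac1{\delta_k}\ge\frac{q^{b_k}-1}{\delta_k}.$$

These increments sum to $1/\delta_K-1/\delta_0$, which proves (9).

Inequality (10) is an equality for $K=0$. Appending an ordinary step adds $c$ to its right-hand side, and appending a teleported step multiplies its right-hand side by $q$. So (10) follows from (6) and (8) by induction. ∎

### A.3 Fixed Step-sizes

This last result is not needed for Theorem 2.5. It is the counterpart of Theorems A.5 and A.7 of MBG.

**Theorem A.1.** *In the setting of Theorem 2.5, replace the line-search by a fixed step-size $0<\eta<2/(L\tilde L)$, and suppose $\delta_K>0$. For $i\in\mathcal T$, let $\lambda_i$ be the eigenvalue of $\nabla^2f(w_i^+)$ associated with $g_i$. Define*

$$\xi=\eta(2-L\eta),\qquad \beta_i=\big[1-\tilde\mu\lambda_i\eta(2-\tilde L\lambda_i\eta)\big]^{-1}.$$

*Then $\beta_i\ge1$ and*

$$\frac1{\delta_K}\ge\frac1{\delta_0}+\frac{\xi M}{2R^2}+\sum_{k\in\mathcal B}\frac{\beta_k\cdots\beta_{k+b_k-1}-1}{\delta_k},$$

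$$\frac1{\delta_K}\ge\frac1{\delta_0}\prod_{i\in\mathcal T}\beta_i+\frac\xi{2R^2}\sum_{0\le k<K,\ k\notin\mathcal T}\ \prod_{i\in\mathcal T,\ i>k}\beta_i.$$

The block term in Theorem A.5 of MBG is printed with the opposite sign. The sign above gives the stronger bound and agrees with the telescoped inequality in their proof.

**Proof.** We first check that $\tilde L\ge1$. Note that $\delta_0>0$, since otherwise every iterate is optimal. Let $u=w_0-w^*$ and $h=\|u\|^2_{\nabla^2f(w^*)}$. By (7),

$$f(w^*+su)-f(w^*)\le\tilde Ls^2h/2\qquad\text{for }0<s\le1.$$

Taking $s=1$ shows that $h>0$. Dividing by $s^2$ and letting $s\downarrow0$ gives $h\le\tilde Lh$. Therefore $\tilde L\ge1$ and $\eta<2/L$, so (1) implies (3). Both choices of $(A,\sigma)$ used above thus remain valid.

Their eigenvalues, $a=L$ and $a=\tilde L\lambda_k$, satisfy $0\le a\eta<2$ because $0\le\lambda_k\le L$. When $a>0$, the first inequality in (4) reads

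$$\delta_k^+-\delta_{k+1}\ge\theta\,\frac{\|g\|^2}{2a},\qquad\theta=a\eta(2-a\eta)>0.$$

The last two inequalities in (12) do not involve the step-size. Applying them with the same values of $t$ as before gives

$$\delta_k^+-\delta_{k+1}\ge\frac\xi{2R^2}(\delta_k^+)^2\quad\text{for all }k,\qquad
\delta_k^+-\delta_{k+1}\ge\tilde\mu\lambda_k\eta(2-\tilde L\lambda_k\eta)\,\delta_k^+\quad\text{for }k\in\mathcal T.$$

If $\lambda_k=0$, the second inequality holds by (3). Since $\delta_{k+1}>0$, its coefficient lies in $[0,1)$, so $\beta_k$ is finite and at least $1$.

Taking reciprocals as before, every step adds at least $\xi/(2R^2)$ to $1/\delta_k$, and a teleported step multiplies it by at least $\beta_k$. The summation and induction in the proof of Theorem 2.5 now give the two bounds. ∎
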